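# Minimizing Age of Incorrect Information for a Reflected Random Walk: Ignoring the Boundaries Costs an Asymptotically Sharp Factor of Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of Incorrect Information (AoII) penalizes both the size and the duration of an estimation error. Chen and Ephremides studied its minimization under a power constraint for a random walk on $N$ states with reflecting ends. They treat the distance between the source and the estimate as a Markov chain, which is exact only while the estimate is at an end. We determine how much can be gained by dropping this simplification. We keep their receiver, which holds the last delivered sample, fix the channel and the step probability $0<p\le 1/3$, and let $N$ grow. For every power budget, no causal policy improves on their optimal AoII by more than a factor $8+O(1/N)$. Their threshold policies attain this guarantee on the actual source once the Lagrange multipliers are suitably chosen and mixed. The factor is sharp. For budgets $o(N^{-2})$, their policy keeps the estimate near the ends, and its AoII is $8+o(1)$ times the optimum. In contrast, for every $N\ge3$, one threshold shared by all distances approaches the optimum for vanishing power as the threshold grows.

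## I. Introduction

A battery-powered sensor cannot report every change in the quantity it monitors, so it must decide which errors are worth correcting. The Age of Information [1] measures how old the last update is, whether or not the source has moved. The Age of Incorrect Information (AoII) [2] charges the receiver only while its estimate is wrong, and charges more as the error persists.

Chen and Ephremides [3] consider an AoII that accumulates the distance between the source and the estimate. Their source is a lazy random walk on $N$ states with reflecting ends. To keep the state two-dimensional, they assume that the source steps up and down with equal probability whenever the distance is neither zero nor maximal. In the resulting model, they show that the optimal policy mixes two threshold policies whose thresholds are non-increasing in the distance. The assumption is stated openly as a simplification, but its cost is not examined.

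On the infinite line the error is exactly Markov, and the trade-off between power and distortion is known for distortions that do not age [4]. Kriouile and Assaad [5] study a distance-weighted AoII in a pull-based system whose sources move in one direction. For general finite sources, with an AoII that counts only the duration of the error, Cosandal, Akar and Ulukus [6] show in continuous time that the optimal thresholds depend on both the source and the estimate. Discrete-time algorithms for state-dependent thresholds appear in [7], [8], where simpler policies are compared numerically. To our knowledge, the loss caused by the simplification in [3] has not been bounded in either direction.

We determine this loss for the system of [3], with a fixed channel and a fixed step probability $0<p\le1/3$. Our contributions are the following.

1. For large $N$ and every budget, the optimal AoII of [3] is at most $8+O(1/N)$ times the AoII of any feasible causal policy on the actual source.
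2. For budgets $o(N^{-2})$, the policy of [3] loses a factor $8+o(1)$ on the actual source. It drives the estimate to the ends, where the simplified model is accurate. Its AoII therefore agrees with the prediction of [3] while being about eight times larger than necessary.
3. For every $N\ge3$, a single large threshold on the AoII drives the estimate to the center and approaches the optimum for vanishing power.

We borrow several standard tools. The decomposition at synchronization times is used in [6]–[8]. The embedding of a walk in Brownian motion [9] and the role of the Airy equation in Brownian areas [10] are classical. Comparing the exponents of entry and exit probabilities is the usual method for small random perturbations [11].

Section II describes the system. Section III states the results, Section IV evaluates the closed-form expressions, and the appendices contain the full proofs.

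## II. System Overview

### A. Communication Model

Fix $0<p\le1/3$ and put $q=2p$. For $\ell\ge1$, let $P^{(\ell)}$ be the transition matrix on $\{0,\dots,\ell\}$ with

$$P^{(\ell)}_{i,i}=1-q,\qquad P^{(\ell)}_{i,i\pm1}=p\quad(0<i<\ell),\qquad P^{(\ell)}_{0,1}=P^{(\ell)}_{\ell,\ell-1}=q .$$

The source $X_t$ has $N\ge3$ states. We label them $0,\dots,M$, where $M=N-1$. Its transition matrix is $P^{(M)}$.

In slot $t$, the transmitter observes $X_t$ and either makes an attempt ($a_t=1$) or stays idle ($a_t=0$). Attempts succeed independently with probability $p_s\in(0,1]$, and $p_f=1-p_s$. A success, called a *delivery*, is instantaneous and acknowledged. The estimate is $\hat X_{t+1}=X_t$ after a delivery and $\hat X_{t+1}=\hat X_t$ otherwise. We start from $\hat X_0=X_0$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$, $p_s$ and on quantities declared fixed. A subscript $M$ allows dependence on $M$.

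### B. Age of Incorrect Information

Let $d_t=|X_t-\hat X_t|$. Slot $t$ is *synchronized* if $d_t=0$ or a delivery occurs in it. The AoII of [3] starts from $\Delta_0=0$ and satisfies

$$\Delta_{t+1}=\begin{cases}d_{t+1}&\text{if slot } t \text{ is synchronized},\\ \mathbb 1_{\{d_{t+1}\ne0\}}(\Delta_t+d_{t+1})&\text{otherwise.}\end{cases}\tag{1}$$

An attempt made when $d_t=0$ changes nothing, so we exclude such attempts.

### C. System Dynamic

Let $\mathcal M_\ell$ be the system with state $(d_t,\Delta_t)$ in which $\Delta_t$ follows (1) and $d_{t+1}$ is drawn from $P^{(\ell)}$, using row $0$ if slot $t$ is synchronized and row $d_t$ otherwise. The system analyzed in [3] is $\mathcal M_M$. We call it the *distance model*.

A *round* consists of the slots after one synchronized slot, up to and including the next. A round of $\mathcal M_\ell$ is said to have *range* $\ell$. For a causal, possibly randomized strategy within a round, we write:

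- $C$ for the expected sum of the AoII;
- $K$ for the probability of a delivery, so that the expected number of attempts is $K/p_s$;
- $T$ for the expected number of slots.

On the actual source, the estimate $y$ is constant during a round, and the source stays on one side of it. If $0<y<M$, the round therefore has range $y$ or $M-y$, each with probability $1/2$. (If the source does not move in the first slot, assign the side by a fair coin.) If $y\in\{0,M\}$, the range is $M$. We write $L(y)=\max\{y,M-y\}$ for the longer range.

Every round is an initial piece of a *silent* round, that is, one without attempts. In range $\ell$, the mean time to reach $0$ from $d$ is $d(2\ell-d)/q$. By the Markov property, the length $\nu$ of a silent round satisfies

$$\mathbb E\nu=2\ell,\qquad \mathbb E\nu^j\le j!\,(1+\ell^2/q)^{j-1}\,\mathbb E\nu .\tag{2}$$

Under any policy, a round ends within the next $M$ slots with probability at least $p^M$. The round in progress at a given time thus has expected cost $O_M(1)$. Hence a linear inequality among the conditional mean AoII, attempts and length of every round carries over to long-run averages. We use this fact without further comment.

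### D. Problem Formulation

A policy may be randomized and may use the entire past. Its average AoII and its rate are

$$\bar\Delta=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t<n}\Delta_t,\qquad \bar R=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t<n}a_t .$$

For stationary policies these are limits, by the Markov renewal-reward theorem.

A *distance policy at price* $\lambda\ge0$ is a stationary deterministic rule, depending on $(d,\Delta)$, that minimizes $\bar\Delta+\lambda\bar R$ in the distance model. The threshold policies of [3] are of this kind. For a budget $\alpha$, the policy of [3, Theorem 2] switches at state $(0,0)$ between two distance policies with a common price. One of the two has rate at most $\alpha$ in the distance model.

For $\alpha>0$, we compare three infima of $\bar\Delta$ subject to $\bar R\le\alpha$:

- $D^{\rm dist}(\alpha)$ is taken over all policies in the distance model. This is the optimum studied in [3].
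- $D^*(\alpha)$ is taken over all policies on the actual source.
- $D^{\rm thr}(\alpha)$ is taken on the actual source, over policies that draw one of finitely many distance policies at time $0$. The prices are arbitrary, so this allows the method of [3] to be retuned on the actual source.

## III. Performance Limits

### A. Lagrangian Approach

Let $\kappa=\lambda/p_s$ be the price per delivery. Define

$$\theta_\ell=\inf\frac{C+\kappa K}{T},\tag{3}$$

where the infimum is over strategies in range $\ell$. We write $\theta=\theta_M$.

In $\mathcal M_M$, let $V(d,\Delta)$ be the least expected sum of the net costs $\Delta_t+\lambda a_t-\theta$, from a slot in state $(d,\Delta)$ through the end of its round. In particular, $V(0,0)=-\theta$. Let $W(d,\Delta)$ be the mean of $V$ at the next state when there is no delivery. Since $1\le T\le2M$, (3) gives $W(0,0)=0$. Conditioning on the first action gives the Bellman equation of [3]:

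$$\theta+V=\Delta+\min\{W,\ \lambda+p_fW\}.\tag{4}$$

A policy is *$\lambda$-greedy* if its actions almost surely attain the minimum in (4). It attempts when $W>\kappa$ and stays idle when $W<\kappa$.

In range $M$, the quantity $C+\kappa K-\theta T$ is the expected sum of the amounts by which the chosen actions miss this minimum. Hence $\theta$ is the optimal priced cost of the distance model, and a distance policy is greedy at every state it reaches. Every path possible in a smaller range is also possible in range $M$. Distance policies, and the switching policy of [3], are therefore greedy on the actual source as well.

**Lemma 1 (Monotonicity).**

(a) *$V$ and $W$ are non-decreasing in $(d,\Delta)$, and $-\theta\le V\le O(1+\lambda+\Delta)$.*

(b) *A $\lambda$-greedy strategy satisfies $C+\kappa K\le\theta T$ in every range $\ell\le M$. Thus $\theta_\ell\le\theta_M$, and a distance policy at price $\lambda$ has $\bar\Delta+\lambda\bar R\le\theta$ on the actual source.*

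*Proof.* The monotonicity is essentially [3, Lemma 1]. It implies that an earlier reflection can only lower $V$. Appendix A gives a direct proof. ∎

### B. Small Power Budgets

Define

$$C^0_\ell=\frac{\ell^2(5\ell^2+1)}{6q},\qquad H(y)=\frac{C^0_y+C^0_{M-y}}{2M},\qquad H_{\min}=H(\lfloor M/2\rfloor).\tag{5}$$

The function $H$ is convex and symmetric about $M/2$. As $M\to\infty$, we have $H(0)\sim 5M^3/(12q)$ and $H(0)/H_{\min}\to8$.

**Proposition 1 (Small budgets).** *Holding the estimate $y$ forever gives average AoII $H(y)$. For all $N\ge3$ and $\alpha>0$,*

$$0\le H(0)-D^{\rm dist}(\alpha)\le O(N^4\sqrt\alpha),\qquad 0\le H_{\min}-D^*(\alpha)\le O(N^4\sqrt\alpha).$$

*Proof.* We compute the cost of a silent round and bound what rare deliveries can save. See Appendix B. ∎

In particular, $\theta\le H(0)=O(M^3)$ at every price.

### C. Lower Bound

Proposition 1 suggests the factor eight but says little about larger budgets. There, a policy can exploit an estimate close to one end, because rounds on the short side are cheap and need few transmissions. We must show that the long side compensates for this. Two lemmas do so at different prices.

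**Lemma 2 (Round estimates).** *The following bounds hold for every range $\ell$ and every strategy.*

(a) *$T+v^2K/q\ge2v$ for each integer $1\le v\le\ell$.*

(b) *$zT-C\le\frac{11}{7}q^{1/3}z^{4/3}$ for all $z\ge z_0$, where $z_0$ depends only on $p$.*

*Moreover, with $b=(10q^2\kappa)^{1/5}$ and uniformly in $M$,*

(c) *$\theta\le b^3/(6q)+O(1+b^2)$.*

*Proof.* Parts (a) and (b) use explicit test functions. Part (c) evaluates a threshold on the distance. See Appendix C. ∎

**Lemma 3 (Rescaling).** *Let $1\le\ell\le M$ and $u=\ell/M$. Uniformly in $\ell$, in $\lambda$ and in the strategy used in range $\ell$,*

$$C+u^5\kappa K\ \ge\ u^3\theta T-O(M^3).$$

*Proof.* We embed walks of ranges $\ell$ and $M$ in one Brownian motion and transfer the strategy from the first to the second. See Appendix D. ∎

**Theorem 1 (Lower bound).** *Fix $0<p\le1/3$ and $0<p_s\le1$. There are constants $c$ and $N_0$ such that, for $N\ge N_0$ and every $\lambda\ge0$, every policy on the actual source satisfies*

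$$(8+c/N)\,\bar\Delta+\lambda\bar R\ \ge\ \theta .\tag{6}$$

*Consequently, for $N\ge N_0$ and every $\alpha>0$,*

$$D^*(\alpha)\le D^{\rm thr}(\alpha)\le D^{\rm dist}(\alpha)\le(8+c/N)\,D^*(\alpha).\tag{7}$$

*Proof.* At bounded prices, the ends are visited too rarely to matter. At higher prices, we add the net costs of the two sides of each estimate. Lemma 2 controls the sum when the longer range is at least $2b/3$, and Lemma 3 controls it otherwise. Duality then gives (7). See Appendix E. ∎

### D. Tightness

By Proposition 1, the distance model can overstate the optimum by a factor close to eight. Its policy might nevertheless perform well on the actual source, since an estimate near the center is rarely replaced. We show that such an estimate is installed even more rarely. Define the normalized price

$$\Lambda=\kappa pq/M^5 .$$

**Lemma 4 (Thresholds).** *Consider a $\lambda$-greedy policy.*

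(a) *It attempts whenever $d\ge2$ and $\Delta>2\theta+\kappa q/(d-1)^2$.*

(b) *Fix $\varepsilon,\eta\in(0,1)$, and let $M$ and $\Lambda$ be large enough. For every integer $k\in[\eta M,M]$, it stays idle whenever $d\le k$ and $\Delta\le(1-\varepsilon)\kappa q/k^2$.*

*Proof.* We compare $W$ with $\kappa$ using hitting times. See Appendix F. ∎

Let $E_a$ be the event that a round contains a slot with AoII at least $a$.

**Lemma 5 (Tails).** *There is an absolute constant $\mu\in(0,4)$ with the following property. For every $\varepsilon\in(0,1/2)$ there is a constant $B$ such that, for all large $k$ and all $0<a\le a'$:*

(a) *Every strategy in range $k$ has $\Pr(E_{a'})\le B\,e^{-(1-\varepsilon)\mu p(a'-a)/k^3}\Pr(E_a)$.*

(b) *In any range $\ell\in[k,3k]$, the same bound holds with $12$ in place of $\mu$, provided that the strategy attempts whenever $d\ge k$ and $\Delta\ge a$.*

(c) *A silent round of range $k$ contains a slot with $d=k$ and $\Delta\ge a$ with probability at least $(Bk)^{-1}e^{-(1+\varepsilon)\mu pa/k^3}$.*

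*Proof.* We build exponential supermartingales and submartingales from a solution of the Airy equation. See Appendix G. ∎

**Theorem 2 (Trapping at the ends).** *Fix $0<p\le1/3$ and $0<p_s\le1$, and let $N\to\infty$.*

(a) *Suppose that $\lambda/N^5\to\infty$, and run any $\lambda$-greedy policy on the actual source. For every fixed $\eta\in(0,1/2)$, the expected long-run fraction of slots with $\hat X_t\in[\eta M,(1-\eta)M]$ tends to zero, and $\bar\Delta=(1+o(1))H(0)$. Both statements are uniform in the policy.*

(b) *Suppose that $\alpha N^2\to0$. Then $D^{\rm thr}(\alpha)$ and the AoII on the actual source of the policy of [3] for budget $\alpha$ both equal $(8+o(1))D^*(\alpha)$.*

*Proof.* On the scale $\Lambda$, leaving an estimate with $L(y)=sM$ has exponent at most $\mu s^{-5}$. Installing it has exponent at least $\mu+\frac{24}5(s^{-5}-1)$. Since $\mu<24/5$, the second exponent is larger for every $s<1$. See Appendix H. ∎

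**Corollary 1 (Sharp factor).** *For fixed $0<p\le1/3$ and $0<p_s\le1$,*

$$\lim_{N\to\infty}\ \sup_{\alpha>0}\frac{D^{\rm thr}(\alpha)}{D^*(\alpha)}=\lim_{N\to\infty}\ \sup_{\alpha>0}\frac{D^{\rm dist}(\alpha)}{D^*(\alpha)}=8 .$$

*For the cost $\bar\Delta+\lambda\bar R$ on the actual source, the worst-case approximation ratio, over $\lambda$, of a distance policy at price $\lambda$ also tends to $8$.*

*Proof.* The first claim combines (7) with Theorem 2(b). In the second, Lemma 1(b) and (6) give the upper bound. Theorem 2(a) gives the lower bound, because $H_{\min}$ is achievable at rate zero. ∎

**Remark 1.** The factor eight is a low-power effect. For fixed $\alpha$, Appendix E shows that $D^{\rm dist}(\alpha)/D^*(\alpha)\to1$ as $N\to\infty$. Also, the guarantee for policies in (7) allows the prices to be retuned. We do not claim it at every budget for the untuned policy of [3].

The loss disappears if all distances share one threshold.

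**Proposition 2 (Single threshold).** *Fix $N\ge3$. On the actual source, let the transmitter attempt exactly when $\Delta_t\ge n$. As $n\to\infty$, we have $\bar R\to0$ and $\bar\Delta\to H_{\min}=\lim_{\alpha\to0}D^*(\alpha)$.*

*Proof.* Under this policy, a central estimate is installed exponentially more easily than it is replaced. See Appendix I. ∎

## IV. Numerical Results

Table I evaluates (5) for $p=0.2$; no simulation is involved. By Proposition 1, the entries are the limits of the two optimal values as $\alpha\to0$. They do not depend on $p_s$, and their ratio does not depend on $p$.

**Table I. Optimal AoII as the power budget vanishes**

| $N$ | Distance model, $H(0)$ | Actual source, $H_{\min}$ | Ratio |
|---|---|---|---|
| 3 | 8.75 | 1.25 | 7.00 |
| 5 | 67.50 | 8.75 | 7.71 |
| 7 | 226.25 | 28.75 | 7.87 |
| 11 | 1043.75 | 131.25 | 7.95 |
| 21 | 8337.50 | 1043.75 | 7.99 |

For even $M$, the ratio is $8(5M^2+1)/(5M^2+4)$. The gap between the optimal values is thus close to eight already at $N=7$, the size used in the experiments of [3]. The trapping of the policy is proved only for large $N$.

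## V. Conclusion

For a fixed step probability $p\le1/3$, a fixed channel and a receiver that holds its last sample, the optimal AoII of [3] can be improved by a factor that tends to eight as the source grows, and asymptotically by no more. At low power, the full factor is lost by the distance-dependent thresholds themselves, because they place the estimate near the ends. We have not determined the exact worst-case factor for a given finite $N$.

## Appendix A: Proof of Lemma 1

(a) Since $p\le1/3$ and $M\ge2$, the rows of $P^{(M)}$ are stochastically increasing. Start two copies of $\mathcal M_M$ from ordered states, and couple them so that their distances stay ordered. Let them share the channel, and let the lower copy repeat each attempt of the upper copy unless its own distance is zero. Their AoIIs, and hence their net costs, also stay ordered.

When the round of the upper copy ends, the lower copy is synchronized too. It has finished its own round and possibly some further rounds. By (3), each further round has nonnegative conditional mean net cost. Hence $V$ is monotone. So is $W$, by the ordering of the rows, and $V\ge V(0,0)=-\theta$.

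Attempting in every slot gives $V\le\sum_{k\ge0}p_f^k(\lambda+\Delta+kd+k^2)$. Since $d\le\Delta$, the upper bound follows.

(b) On $\{0,\dots,\ell\}$, the rows of $P^{(\ell)}$ and $P^{(M)}$ can differ only at $\ell$, where mass $p$ is moved from $\ell+1$ to $\ell-1$. By (a), the mean of $V$ at the next state is therefore at most $W$. Writing $x_t=(d_t,\Delta_t)$, a greedy action satisfies

$$V(x_t)\ge\Delta_t+\lambda a_t-\theta+\mathbb E\big[V(x_{t+1})\mathbb 1_{\{\text{round continues}\}}\mid x_t,a_t\big].$$

Summing over the round gives $0=W(0,0)\ge C+\kappa K-\theta T$. The remaining claims follow from (3) and Section II-C. ∎

## Appendix B: Proof of Proposition 1

On average, a silent round of range $\ell$ spends two slots at each distance $0<d<\ell$ and one slot at $\ell$. A slot at distance $d$ adds $d$ to the AoII until the distance returns to zero. The mean AoII sum is therefore

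$$2\sum_{d=1}^{\ell-1}\frac{d^2(2\ell-d)}q+\frac{\ell^3}q=C^0_\ell .$$

On the actual source, a silent round has mean length $M$ if $0<y<M$, and $2M$ otherwise. In both cases, mean cost divided by mean length is $H(y)$.

Silence gives $D^{\rm dist}\le H(0)$. Delivering the value $\lfloor M/2\rfloor$ once and then staying silent gives $D^*\le H_{\min}$.

A strategy saves nothing over silence unless it delivers, and then it saves at most $M\nu^2$. The Cauchy–Schwarz inequality and (2) give

$$C\ge C^0_\ell-O\big(\sqrt{KM^9}\big).\tag{8}$$

Hence $C+\kappa K\ge C^0_\ell-O(M^9/\lambda)$. Deliveries only shorten rounds, and in both systems a silent round has mean length at least $M$. Thus $\bar\Delta+\lambda\bar R\ge H_{\min}-O(M^8/\lambda)$ on the actual source. The same holds with $H(0)$ in the distance model. Take $\lambda=M^4/\sqrt\alpha$. ∎

## Appendix C: Proof of Lemma 2

Write $P=P^{(\ell)}$, and number the slots of the round $1,\dots,\tau$.

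(a) Let $\varphi(d)=d(2v-d)/q$ for $d\le v$, and $\varphi(d)=v^2/q$ for $d>v$. Then $P\varphi\ge\varphi-1$ on $\{1,\dots,\ell\}$. Optional stopping gives

$$\mathbb E\tau-1+Kv^2/q\ \ge\ \mathbb E\varphi(d_1).\tag{9}$$

The right side equals $q\varphi(1)=2v-1$.

(b) The following process is also used in later appendices. For $f\ge0$ and real $\gamma$, put

$$Y_t=e^{\gamma(\Delta_t-d_t)}f(d_t)$$

in the slots of the round with $d_t\ne0$, and $Y_t=0$ afterward. In those slots,

$$\mathbb E[Y_{t+1}\mid\text{past},a_t]\le(1-p_sa_t)\,e^{\gamma\Delta_t}Pf(d_t),\tag{10}$$

with equality if $f(0)=0$.

Let $\chi(x)=x+\cos x-1$ on $[0,\pi/2]$, and $\chi(x)=\pi/2-1$ beyond. This function is non-decreasing, $\chi(x)\le x$, and $\chi''$ is 1-Lipschitz. We claim that

$$1+\chi''(x)\le\tfrac98\,x\chi(x)\qquad(x\ge0).\tag{11}$$

For $x\ge\pi/2$, this follows from $\frac98\cdot\frac\pi2(\frac\pi2-1)>1$. For $0<x\le\pi/2$, it is equivalent to $(1-\cos x)(x+8/9)/x^2\le1$. The logarithmic derivative of the left side is

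$$\cot(x/2)-\frac2x+\frac1{x+8/9}\ \ge\ 1-\frac4\pi+0.4>0 .$$

So the case $x=\pi/2$ implies the others.

Take $h=\frac34(qz)^{1/3}$, with $z$ large enough that $h\ge1$. Put $g=4/(3z)=9p/(8h^3)$ and $f(d)=h^2\chi(d/h)/p$. For $1\le d\le\ell$,

$$Pf(d)-f(d)\le\chi''(d/h)+\frac1{3h}.$$

This includes $d=\ell$, because $f$ is non-decreasing. By (11),

$$e^{gd}f(d)-Pf(d)\ \ge\ gd\,f(d)-\big(Pf(d)-f(d)\big)\ \ge\ 1-\frac1{3h}.$$

With $\gamma=-g$, the process $Y$ therefore loses at least $(1-\frac1{3h})e^{-g\Delta_t}$ in conditional mean in each slot with $d_t\neq0$. Also, $\mathbb EY_1=qf(1)\le2h$. Allowing for a final slot with zero distance, we get

$$\mathbb E\sum_{t\le\tau}e^{-g\Delta_t}\le2h+2 .$$

Finally, $z-\Delta\le g^{-1}e^{g(z-\Delta)-1}=\frac34ze^{1/3}e^{-g\Delta}$. Summing over the round gives

$$zT-C\le\tfrac98e^{1/3}q^{1/3}z^{4/3}+O(z).$$

Since $\frac98e^{1/3}<1.5701<\frac{11}7$, the claim holds for large $z$.

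(c) Put $k=\max\{2,\lceil b\rceil\}$. By Lemma 1(b), $\theta_M$ is non-decreasing in $M$, so we may assume $M\ge k$. Stay idle until the distance reaches $k$, and then attempt until the round ends. The gambler's ruin formulas give $K\le q/k$ and $T\ge k$.

Before the distance hits $\{0,k\}$, it visits $d$ an average of $2(k-d)/k$ times. Each such visit contributes $d$ to the AoII for at most $d(k-d)/q+1/p_s$ slots on average. Later visits contribute $O(k)$ in total. Thus

$$C\le\frac{2}{qk}\sum_{d=1}^{k-1}d^2(k-d)^2+O(k^2)\le\frac{k^4}{15q}+O(k^2).$$

It follows that $\theta\le k^3/(15q)+\kappa q/k^2+O(k)$. Substituting $\kappa=b^5/(10q^2)$ proves (c). ∎

## Appendix D: Proof of Lemma 3

Let $\beta$ be a standard Brownian motion on $[0,1]$, reflected at $1$ and stopped at the time $\zeta$ when it hits $0$. Put $A(s)=\int_0^s\beta$ and $I(s)=\int_0^sA$.

**Step 1: Embedding one walk.** Suppose that $\beta(0)=1/n$, and set $\sigma_1=0$. Given $\sigma_t$, toss an independent coin. With probability $1-q$, let $\sigma_{t+1}=\sigma_t$. Otherwise, let $\sigma_{t+1}$ be the next time at which $\beta$ is at distance $1/n$ from $\beta(\sigma_t)$.

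Then $d_t=n\beta(\sigma_t)$ is a silent round of range $n$, conditioned on $d_1=1$. Let $\nu$ be its length. Let $\mathcal G_t$ be generated by $\beta$ up to $\sigma_t$, the coins tossed so far, and any independent auxiliary variables. For $t<\nu$, the increment $\rho_t=\sigma_{t+1}-\sigma_t$ satisfies

$$\mathbb E[\rho_t\mid\mathcal G_t]=\delta:=q/n^2,\qquad\mathbb E[\rho_t^2\mid\mathcal G_t]=O(n^{-4}).$$

We claim that every stopping time $\tau\le\nu$ satisfies

$$\mathbb E\sigma_\tau=\delta\,\mathbb E(\tau-1),\qquad \mathbb EI(\sigma_\tau)=\frac{q^2}{n^5}\,\mathbb E\sum_{t<\tau}\Delta_t+O(n^{-2}).\tag{12}$$

The first identity is Wald's. For the second, $I(\sigma_{t+1})-I(\sigma_t)=A(\sigma_t)\rho_t+O(\rho_t^2)$ and $\mathbb E\nu=O(n)$, so

$$\mathbb EI(\sigma_\tau)=\delta\,\mathbb E\sum_{t<\tau}A(\sigma_t)+O(n^{-3}).$$

The process $Z_t=\sum_{j<t}(d_j/n)(\rho_j-\delta)$ is a martingale. Doob's inequality gives $\mathbb E\max_{t\le\nu} Z_t^2=O(n^{-3})$. Since $|\beta-d_j/n|\le1/n$ on $[\sigma_j,\sigma_{j+1}]$, for $t<\nu$ we have

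$$|A(\sigma_t)-\delta\Delta_t/n|\le\max_{j\le\nu}|Z_j|+\zeta/n+\delta .$$

The right side has second moment $O(n^{-3})$, because $\mathbb E\zeta^2=O(1/n)$. Also, $\mathbb E\nu^2=O(n^3)$. By Cauchy–Schwarz, replacing $A(\sigma_t)$ by $\delta\Delta_t/n$ changes our expression for $\mathbb EI(\sigma_\tau)$ by $O(\delta)$. This proves (12).

**Step 2: Running the given strategy.** Now let $\beta(0)=1/M$, and let $S_0$ be the first time at which $\beta$ hits $\{0,1/\ell\}$. With probability $u$, it hits $1/\ell$. In that case, embed a round of range $\ell$ from time $S_0$, and run the given strategy on it with a simulated channel. Let $S$ be the Brownian time of its last slot. In the other case, put $S=S_0$.

The strategy has $T=1+q\,\mathbb E[\tau-1\mid d_1=1]$. Hence

$$\Pr(\beta(S)>0)=uK/q,\qquad \mathbb ES\ge u(T-1)/\ell^2.\tag{13}$$

We have $\mathbb ES_0\le u/\ell^2$, $\mathbb ES_0^2=O(u/\ell^4)$ and $A(S_0)\le S_0/\ell$. Given the past, the mean remaining time until $\zeta$ is at most $1$. Thus $I(S_0)+A(S_0)(S-S_0)$ has mean $O(u/\ell^3)$. Applying (12) to the path after $S_0$ gives

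$$\mathbb EI(S)\le u\big(qC/\ell^5+O(\ell^{-2})\big).\tag{14}$$

**Step 3: A strategy in range $M$.** Embed a round of range $M$ in the same $\beta$, from time $0$ and with fresh coins. Let $\tau'$ be its first slot with $\sigma_{\tau'}\ge S$. Stay idle before $\tau'$, and attempt from $\tau'$ until the round ends.

Include the auxiliary variables of Step 2 in $\mathcal G_1$. Then $\tau'$ is a stopping time, and given $\mathcal G_t$, the next distance has law $P^{(M)}(d_t,\cdot)$. A transmitter can therefore implement this rule by privately sampling each Brownian piece, conditionally on the step it has just observed. Denote the performance of this strategy by $(C',K',T')$.

If $\beta(S)=0$, no attempt is made. By (12) and (13),

$$K'\le uK,\qquad T'\ge M^2\,\mathbb ES\ge(T-1)/u .$$

Between $S$ and $\sigma_{\tau'}$, the path stays within $2/M$ of $\beta(S)$. This time gap therefore has conditional mean $O(M^{-2})$ and conditional second moment $O(M^{-4})$. Since $\mathbb EA(S)\le1$, we get $\mathbb EI(\sigma_{\tau'})\le\mathbb EI(S)+O(M^{-2})$.

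The number of slots from $\tau'$ onward is bounded by a geometric variable independent of the walk. Each has AoII at most $M\nu$, so together they cost $O(M^2)$ on average. Now (12) and (14) give

$$C'\le\frac{M^5}q\big(\mathbb EI(S)+O(M^{-2})\big)\le u^{-4}C+O(M^3/u).$$

By (3), $C'+\kappa K'\ge\theta T'$. Multiply by $u^4$ and use $\theta=O(M^3)$. ∎

## Appendix E: Proof of Theorem 1

Let $b$ be as in Lemma 2. Fix a constant $b_0$ large enough for Cases 2 and 3, and then take $M$ large.

**Case 1: $b\le b_0$.** Here $\theta=O(1)$ and $|V|=O(1+\Delta)$. Let $m=\lfloor\sqrt M\rfloor$, and let $G_t$ be the event that $X_t$ is at distance at least $m$ from both ends. On $G_t$, the next $m$ transitions of $(d,\Delta)$ obey the distance model. By (4), every policy satisfies

$$\mathbb E\sum_{s=t}^{t+m-1}(\Delta_s+\lambda a_s)\ge m\theta\Pr(G_t)-O(1+\mathbb E\Delta_{t+m}).$$

Each state of the source has stationary probability at most $1/M$, so $\lim_t\Pr(G_t)\ge1-2m/M$. Also, $\bar\Delta\ge\min\{q,1-q\}>0$, since the next distance is nonzero with at least this probability. Averaging over $t$ gives

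$$\big(1+O(M^{-1/2})\big)\bar\Delta+\lambda\bar R\ge\theta,\tag{15}$$

which implies (6).

For $b>b_0$, we argue round by round. A round with its estimate at an end satisfies $C+\kappa K\ge\theta T$ by (3). For an interior estimate, let $\ell_1\ge\ell_2$ be the two ranges, so that $\ell_1+\ell_2=M$. Let $(C_i,K_i,T_i)$ describe the strategies that the policy induces in them, given the past. It suffices to prove

$$\Sigma:=\sum_{i=1}^2(8C_i+\kappa K_i-\theta T_i)\ \ge\ -O(1/M)\,C_1.\tag{16}$$

**Case 2: $b>b_0$ and $\ell_1\ge2b/3$.** Put $v=\lfloor2b/3\rfloor$. Lemma 2(a) gives $\kappa K_1\ge\kappa q(2v-T_1)/v^2$. Let $\bar\theta$ be the upper bound in Lemma 2(c), and put

$$z_1=\frac{\bar\theta+\kappa q/v^2}8=\Big(\frac{47}{120}+O(1/b)\Big)\frac{b^3}{8q},\qquad z_2=\frac{\bar\theta}8=\Big(\frac16+O(1/b)\Big)\frac{b^3}{8q}.$$

Dropping $\kappa K_2$ and applying Lemma 2(b) in both ranges, we obtain

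$$\Sigma\ge\frac{2\kappa q}v-8\sum_{i=1}^2(z_iT_i-C_i)\ge\frac{b^4}q\left[\frac3{10}-\frac{11}{14}\left(\Big(\frac{47}{120}\Big)^{4/3}+\Big(\frac16\Big)^{4/3}\right)-O(1/b)\right].$$

The two powers are less than $0.287$ and $0.092$, and $\frac{11}{14}\cdot0.379<0.298$. Hence $\Sigma>0$ if $b_0$ is large.

**Case 3: $b>b_0$ and $\ell_1<2b/3$.** Lemma 2(c) gives $\kappa q/\theta\ge(\frac35-O(1/b))b^2$. Since $\frac35>\frac43\cdot\frac49$, for large $b_0$ we have

$$\kappa q\ge\tfrac43\,\theta\ell_1^2.\tag{17}$$

Put $u_i=\ell_i/M$, $w=1-8u_2^3\in[0,1]$ and $\delta=wu_2/u_1$. Then $1+\delta=(1-8u_2^4)/u_1$, and

$$\frac{1+\delta}{u_1^3}\le8,\qquad(1+\delta)u_1^2\le u_1,\qquad\delta\le\tfrac43u_2.\tag{18}$$

The first inequality is $u_1^4+u_2^4\ge1/8$, and the second is immediate. The third says that $1-8u_2^3\le\frac43(1-u_2)$. This is clear for $u_2\le1/4$, and the right side minus the left side increases for $u_2\ge1/4$.

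In the short range, multiply Lemma 3 by $8$. Since $8u_2^5\le1$ and $T_2\le2\ell_2$,

$$8C_2+\kappa K_2-\theta T_2\ge-2w\theta\ell_2-O(M^3).\tag{19}$$

In the long range, multiply Lemma 3 by $(1+\delta)/u_1^3$. By (18),

$$8C_1+u_1\kappa K_1\ge(1+\delta)\theta T_1-O(M^3).$$

By (17) and (18), the unused part of the price satisfies $u_2\kappa K_1\ge\delta\theta\ell_1^2K_1/q$. Adding it and applying Lemma 2(a) with $v=\ell_1$ gives

$$8C_1+\kappa K_1-\theta T_1\ge\delta\theta\,(T_1+\ell_1^2K_1/q)-O(M^3)\ge2\delta\theta\ell_1-O(M^3).\tag{20}$$

Since $\delta\ell_1=w\ell_2$, the leading terms of (19) and (20) cancel. Thus $\Sigma\ge-O(M^3)$.

It remains to absorb this error. Let $v=\lfloor M/6\rfloor$.

- If $T_1>v$, Lemma 2(b) with $z=T_1^3/(8q)$ gives $C_1\ge\frac3{14}zT_1=\Omega(M^4)$. This yields (16).
- If $T_1\le v$, Lemma 2(a) gives $K_1\ge6q/M$. Then (17) gives $\kappa K_1\ge2M\theta\ge\theta(T_1+T_2)$, so $\Sigma\ge0$.

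This proves (6).

**The constrained problem.** The functions $D^{\rm dist}$ and $D^{\rm thr}$ are non-increasing, and they are convex because policies can be mixed at time $0$. Both are finite on $(0,\infty)$. For $D^{\rm thr}$, this holds because Lemma 1(b) bounds the rate of a distance policy by $H(0)/\lambda$.

Let $-\lambda$ be a subgradient of $D^{\rm dist}$ at $\alpha$. Every policy in the distance model then has $\bar\Delta+\lambda\bar R\ge D^{\rm dist}(\alpha)+\lambda\alpha$. Hence

$$\theta\ge D^{\rm dist}(\alpha)+\lambda\alpha.\tag{21}$$

Together with (6), this gives the last inequality of (7).

Next, let $-\lambda$ be a subgradient of $D^{\rm thr}$ at $\alpha$. The same argument and Lemma 1(b) give

$$D^{\rm thr}(\alpha)+\lambda\alpha\le\theta\le D^{\rm dist}(\alpha)+\lambda\alpha .$$

This is the middle inequality of (7). The first holds by definition.

For Remark 1, (21) and Lemma 2(c) give $\lambda\alpha=O(1+\lambda^{3/5})$. For fixed $\alpha$, the price in (21) is therefore bounded, and (15) applies. ∎

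## Appendix F: Proof of Lemma 4

The value $W(d,\Delta)$ is the least mean net cost of the remaining slots of the round, given no delivery in the current slot. For a continuation strategy, let $\tau$ be the number of these slots and $K$ the probability of a delivery.

(a) Put $v=d-1$. The next distance is at least $v$, so (9) gives $\mathbb E\tau-1\ge(1-K)v^2/q$. Apart from attempts, a slot with nonzero distance costs at least $\Delta-\theta>0$, and a final slot with zero distance costs $-\theta$. The continuation cost minus $\kappa$ is thus at least

$$(1-K)\big[(\Delta-\theta)v^2/q-\theta-\kappa\big]+K\,[\Delta-\theta].$$

Both brackets are positive under the hypothesis, because $v^2/q\ge1$. Hence $W>\kappa$.

(b) By monotonicity, it suffices to treat $d=k$ and $\Delta=\lfloor(1-\varepsilon)\kappa q/k^2\rfloor$. Since $\mathbb E\tau^2=O(M^4)$, every continuation costs at most $\Delta\,\mathbb E\tau+\kappa K+O(M^5)$. The last term is $o(\kappa)$ as $\Lambda\to\infty$. Put $k'=\lfloor(1+\varepsilon/2)k\rfloor$.

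If $k'\ge M$, stay silent. Then $\mathbb E\tau\le M^2/q$, and

$$W/\kappa\le(1-\varepsilon)(1+\varepsilon/2)^2+o(1)<1 .$$

Otherwise, stay idle until the distance reaches $k'$, and then attempt until the round ends. This gives $K\le k/k'$ and $\mathbb E\tau\le k(k'-k)/q+1/p_s$. Hence

$$W/\kappa\le(1-\varepsilon)\frac\varepsilon2+\frac1{1+\varepsilon/2}+o(1)<1 .\qquad∎$$

## Appendix G: Proof of Lemma 5

Let $\psi$ solve $\psi''(x)=-x\psi(x)$ with $\psi(0)=0$ and $\psi'(0)=1$:

$$\psi(x)=x-\frac{x^4}{12}+\frac{x^7}{504}-\frac{x^{10}}{45360}+\cdots .$$

The alternating series shows that $\psi>0$ on $(0,12^{1/3}]$, so $\psi$ is strictly concave there. It also shows that $\psi'(4^{1/3})\le1-\frac43+\frac29<0$. Thus $\psi$ has a unique maximizer $\xi$ on this interval, and $\mu:=\xi^3<4$.

Let $h>0$ be small, and put $\gamma=ph^3$. For integers $n\ge1$ with $hn\le12^{1/3}$, Taylor's theorem and $\psi(hn)=\Omega(h)$ give

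$$\begin{aligned}(1-q)\psi(hn)+p\psi(hn+h)+p\psi(hn-h)&=(1-\gamma n)\psi(hn)+O(h^4)\\&=e^{-\gamma(n+O(1))}\psi(hn).\end{aligned}\tag{22}$$

We apply this to the process $Y$ of (10).

(a) Take $j=\lceil\varepsilon k/4\rceil$, $h=\xi/(k+j+1)$ and $f(d)=\psi(h(d+j))$. For large $k$, we have $\gamma\ge(1-\varepsilon)\mu p/k^3$, and $\max f/\min f$ is bounded in terms of $\varepsilon$.

The function $f$ increases up to $k+1$, so the reflection at $k$ lowers $Pf$. Once $j$ exceeds the constant in (22), we get $e^{\gamma d}Pf(d)\le f(d)$ for $1\le d\le k$. Hence $Y$ is a supermartingale.

In the first slot with $\Delta\ge a$, we have $Y\le e^{\gamma a}\max f$. In the first slot with $\Delta\ge a'$, we have $Y\ge e^{\gamma(a'-k)}\min f$. Since $\gamma k\to0$, optional stopping between these slots proves (a).

(b) Take the same $j$, with $h=12^{1/3}/(k+j+1)$ and $f(d)=\psi(h(\min\{d,k\}+j))$. For $d<k$, (22) again gives $e^{\gamma d}Pf(d)\le f(d)$. For $d\ge k$, we have $e^{\gamma d}Pf(d)\le(1+O(1/k))f(d)$. Once $\Delta\ge a$, the attempt in such a slot supplies a factor $p_f<1$ in (10).

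For large $k$, $Y$ is thus a supermartingale from the first slot with $\Delta\ge a$. We conclude as in (a).

(c) Now let $j$ be a fixed integer exceeding the constant in (22). Take $h=\xi/(k-j-1)$ and $f(d)=\psi(h\max\{d-j,0\})$. For large $k$, we have $\gamma\le(1+\varepsilon)\mu p/k^3$.

Since $f(k-1)=\psi(\xi)\ge f(k+1)$, the reflection raises $Pf$. By (22), $e^{\gamma d}Pf(d)\ge f(d)$ for $1\le d\le k$. As $f(0)=0$, $Y$ is a submartingale in a silent round.

The round reaches distance $j+1$ with probability $q/(j+1)$. Condition on this, and discard the AoII accumulated before that slot. This can only make the required event less likely. Then $Y$ starts at $\psi(h)\ge h/2$.

Stop at the first slot $\sigma$ with $\Delta\ge a$ or $d=0$. Until then $Y$ is bounded, and $Y_\sigma\le e^{\gamma a}h\,d_\sigma$. Hence $\mathbb Ed_\sigma\ge e^{-\gamma a}/2$. From $d_\sigma$, the walk reaches $k$ before $0$ with probability $d_\sigma/k$. This proves (c). ∎

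## Appendix H: Proof of Theorem 2

In Steps 1–4, $M\to\infty$ and $\Lambda\to\infty$. All bounds hold conditionally on the past and uniformly over greedy policies.

**Step 1: Leaving an estimate.** Fix $s\in[1/2,1)$, and suppose that the estimate has $L(y)\ge sM$. With probability at least $1/2$, the round has range $k=L(y)$.

Since $\theta=O(M^3)$, Lemma 4(a) forces an attempt when $d=k$ and $\Delta\ge a$, for some $a=(1+o(1))\kappa q/k^2$. If the underlying silent round contains such a slot, then either a delivery occurs earlier or an attempt is made in the first such slot. By Lemma 5(c), with $\varepsilon$ arbitrarily small, the round ends in a delivery with probability at least

$$P_{\rm out}(s)=M^{-1}\exp\big(-\Lambda[\mu s^{-5}+o(1)]\big).\tag{23}$$

**Step 2: Installing an estimate.** Fix $s\in(1/2,1)$. Suppose that a round of range $\ell$ delivers a value $y$ with $L(y)\le sM$. This value is at distance at least $(1-s)M$ from both ends. Hence $\ell\ge(1-s)M$, and the delivery occurs at a distance

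$$d\le\ell-(1-s)M\le s\ell .$$

By Lemma 4(b), it requires $\Delta\ge(1-\varepsilon)\kappa q/(s\ell)^2$.

Fix a grid $1=x_0>x_1>\dots>x_J>s$, and choose $\varepsilon$ so small that $(1+\varepsilon)x_J^{-2}\le(1-\varepsilon)s^{-2}$. Put

$$k_i=\lfloor x_i\ell\rfloor,\qquad z_i=(1+\varepsilon)\,\kappa q/(x_i\ell)^2 .$$

The delivery then requires the event $E_{z_J}$. We bound its probability in three stages.

- Reaching AoII $M^3$ takes at least $M^2$ slots. By (2) and Markov's inequality, this has probability at most $2/M$.
- From $M^3$ to $z_0$, we apply Lemma 5(a).
- From $z_i$ to $z_{i+1}$, Lemma 4(a) forces an attempt whenever $d\ge k_i$. We apply Lemma 5(b).

Together these give

$$\Pr(E_{z_J})\le\frac{O(1)}M\exp\left(-(1-\varepsilon^2)\frac{\kappa pq}{\ell^5}\Big[\mu+12\sum_{i<J}x_i^{-3}\big(x_{i+1}^{-2}-x_i^{-2}\big)\Big]\right),$$

where the constant may depend on $s$, $\varepsilon$ and the grid.

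As the grid becomes fine and $x_J\downarrow s$, the bracket tends to $\mu+24\int_s^1x^{-6}dx$. Also, $\ell\le M$. Thus any round delivers a value with $L(y)\le sM$ with probability at most

$$P_{\rm in}(s)=M^{-1}\exp\Big(-\Lambda\big[\mu+\tfrac{24}5(s^{-5}-1)-o(1)\big]\Big).\tag{24}$$

**Step 3: Balancing the flows.** Fix $\eta\in(0,1/2)$. Since $\mu<4$, for $s\le1-\eta$ we have

$$\mu+\tfrac{24}5(s^{-5}-1)-\mu s^{-5}\ \ge\ \tfrac45(s^{-5}-1)\ \ge\ 4\eta .$$

Divide $[1/2,1-\eta]$ into finitely many intervals $[s',s]$ with $\mu\big((s')^{-5}-s^{-5}\big)\le\eta$. For each of them, (23) and (24) give $P_{\rm in}(s)/P_{\rm out}(s')\to0$.

Let $\mathcal Y=\{y:s'M\le L(y)\le sM\}$. Let $r(n)$ be the expected number of rounds begun by time $n$, and let $r_{\mathcal Y}(n)$ count those whose estimate lies in $\mathcal Y$. Every estimate except the initial one was installed by a delivery, and it is replaced at most once. Therefore

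$$P_{\rm out}(s')\,r_{\mathcal Y}(n)\le1+P_{\rm in}(s)\,r(n).\tag{25}$$

Lemma 1(b) gives $K\le\theta T/\kappa=o(1/M)$ in every range. Lemma 2(a) with $v=\ell$ then gives $T\ge2\ell-o(M)$. Each round on the actual source thus has conditional mean length between $M/2$ and $2M$.

By (25), the long-run fraction of slots with estimate in $\mathcal Y$ is at most $4P_{\rm in}(s)/P_{\rm out}(s')=o(1)$. Summing over the intervals proves the first claim of (a).

**Step 4: The average AoII.** Since $K=o(1/M)$, (8) gives $C\ge C^0_\ell-o(M^4)$. The mean AoII sum of a round with estimate $y$ is therefore at least $H(y)-o(M^3)$ times its mean length.

If $L(y)>(1-\eta)M$, then $H(y)\ge5(1-\eta)^4M^3/(12q)$. By Step 3, $\bar\Delta\ge((1-\eta)^4-o(1))H(0)$ for every fixed $\eta$. Lemma 1(b) gives $\bar\Delta\le\theta\le H(0)$. This completes (a).

**Step 5: From budgets to prices.** Fix $\Lambda_0$, and suppose that $\Lambda\le\Lambda_0$. In any range $k\ge M/2$, Lemma 4(a) forces an attempt at $d=k$ once $\Delta$ exceeds a level of order $M^3$. Lemma 5(c) then gives $K=\Omega(1/M)$. Since $T\le2M$, for large $M$ a greedy policy has rate at least $c_0/M^2$ in both systems, where $c_0>0$ depends on $\Lambda_0$.

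Now let $\alpha M^2\to0$. The price used by the policy of [3] must then satisfy $\Lambda\to\infty$. Likewise, any mixture admissible for $D^{\rm thr}(\alpha)$ gives weight at most $\alpha M^2/c_0=o(1)$ to prices with $\Lambda\le\Lambda_0$.

Since $\Lambda_0$ is arbitrary, (a) shows that both have AoII $(1+o(1))H(0)$. By Proposition 1, $D^*(\alpha)=(1+o(1))H_{\min}$. This proves (b). ∎

## Appendix I: Proof of Proposition 2

For $1\le\ell\le M$, let $Q_\ell(\gamma)$ be the irreducible matrix with entries $e^{\gamma d}P^{(\ell)}_{d,d'}$, for $1\le d,d'\le\ell$. Its spectral radius is below one at $\gamma=0$ and increases strictly and without bound in $\gamma$. Let $\gamma_\ell>0$ be the value at which it equals one. Let $f$ be the corresponding positive eigenvector, and put $f(0)=0$.

With these choices, the process $Y$ of (10) is a martingale in a silent round. By optional stopping, $\Pr(E_a)$ lies between two positive multiples of $e^{-\gamma_\ell a}$, with constants independent of $a$.

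We have $P^{(\ell)}f<f$ on $\{1,\dots,\ell\}$. Thus $f$ is concave and $f(\ell)>f(\ell-1)$, so $f$ is strictly increasing. For $\ell\ge2$, it follows that $Q_{\ell-1}(\gamma_\ell)f\le f$, with strict inequality in the last row. Hence $\gamma_{\ell-1}>\gamma_\ell$.

Put $k=\lceil M/2\rceil$, and call $y$ *central* if $L(y)=k$. A round with a central estimate delivers with probability $O_M(e^{-\gamma_kn})$.

From any other estimate, the long side contains a central state. The round reaches AoII $n-2M^2$ on that side with probability $\Omega_M(e^{-\gamma_{k+1}n})$. With conditional probability $\Omega_M(1)$, the source then walks straight to a central state and rests there until $\Delta\ge n$, and the first attempt succeeds.

Entries into and exits from the central set alternate. As in (25), the long-run share of rounds with a non-central estimate is therefore $O_M(e^{-(\gamma_k-\gamma_{k+1})n})$, which tends to zero.

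Finally, $K\to0$ in every range, so $\bar R\to0$. By (8) and Lemma 2(a), the mean costs and lengths of rounds converge to their silent values. Hence $\bar\Delta\to H_{\min}$. ∎
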